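\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning the Inverse Scale Space Path of a Barron Function:\\
Sharp Stability and a Fourth-Root Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The inverse scale space flow turns a target function and an input distribution into a path of shallow ReLU networks. This paper determines how accurately that path can be recovered from imperfect data, in squared $L^2$ distance integrated up to time $T$. With $n$ samples in dimension $d$, the empirical flow recovers the population path with error $O(\sqrt T\,(\log d/n)^{1/4})$ for all $T$ up to order $\sqrt{n/\log d}$. For $d\ge n^2$ and $T$ above a constant, no estimator does better. The Tikhonov path, by contrast, is recovered with the square of this error. We also find the optimal exponents for deterministic perturbations. The error is linear in the level of measurement noise and in a Radon--Nikodym sampling bias, in the latter case on the whole time axis. It is of square-root order in a Wasserstein bias and in the mesh size of a discretised parameter space. No source condition is assumed.
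\\ \\
\textbf{keywords: }Barron Space, Inverse Scale Space, Regularisation Path, Sampling Bias, Minimax Rate
\end{abstract}

\section{Introduction}
Many methods for sparse learning produce a whole family of models of growing complexity. For the LASSO \citep{tibshirani} the family is indexed by the regularisation parameter. For the Bregman iteration \citep{osher2005} and its continuous limit, the inverse scale space flow \citep{burger2006}, it is indexed by time. \citet{heeringa} formulated this flow for Barron functions, where each state is a shallow neural network. They studied how close it comes to the optimal network under measurement noise, sampling bias and discretisation.

The intermediate states are of interest too. Early stopping returns one of them, and the times at which features appear define a nonlinear spectral decomposition of the target \citep{burger2016}. One would like these states to reflect the target and the true distribution, whichever data set happened to be available. We therefore ask: \emph{does the flow computed from biased or sampled data follow the flow computed from the true data, and how closely?}

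The difficulty is that the flow jumps. A new neuron can enter with a weight of order one, and an arbitrarily small perturbation can move the time at which it does so. Two flows with nearly the same data are therefore not uniformly close, and a quantitative answer has to control the timing of possibly infinitely many jumps.

\subsection{Related work}
The error estimates of \citet{burger2007} and \citet{heeringa} bound the Bregman divergence between a perturbed flow and the exact minimiser under a source condition. They do not compare the perturbed flow with the unperturbed one. For the discretisation, \citet{heeringa} consider the $\Gamma$-limit of the associated static problems, which gives no rate for the trajectories. For sparse linear regression, \citet{osher2016} show under an irrepresentability condition that the path contains a sign-consistent estimator.

In the dual variable, the inverse scale space flow is the gradient flow of a convex functional. The dual variable is therefore stable by monotonicity \citep{brezis}. The network, however, is determined by the \emph{time derivative} of the dual variable. The theory of \citet{attouch} gives $L^2$ convergence of such derivatives, without a rate. \citet{berthier} recently used it to show that rescaled mirror flows, including the training dynamics of diagonal linear networks, converge to flows of inverse scale space type. More is known about time discretisation. \citet{veron} proved convergence of the derivatives for the implicit Euler scheme, and optimal error estimates are due to \citet{rulla}, \citet{savare} and \citet{nochetto}. Our comparison of two flows at different times is in the spirit of the fractional time regularity estimates of \citet{savare}. We are not aware of earlier rates for the distance between two inverse scale space paths under sampling.

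On the statistical side, a Barron function can be estimated with squared error of order $\sqrt{\log d/n}$ \citep{e2019}, which is also the minimax rate over $\ell^1$ balls in high-dimensional linear regression \citep{raskutti}. Our lower bound uses the second moment method for sparse alternatives \citep{ingster}. It is related to the difficulty of estimating the norm of a sparse vector \citep{collier}. The new ingredient is a flow in which such a norm sets the time of a jump.

\subsection{Our contribution}
Let $\mu_t$ be the flow for a distribution $\rho$ and a target $f$, let $\nu_t$ be a perturbed flow, and let $K\mu_t$ and $K\nu_t$ be the corresponding networks. We define the \emph{path distance} and the \emph{accumulated loss} by
\begin{equation}\label{eq:distance}
    \Delta_T=\int_0^T\norm{K\mu_t-K\nu_t}_{L^2(\rho)}^2\,dt,
    \qquad
    E_T=\int_0^T\norm{f-K\mu_t}_{L^2(\rho)}^2\,dt .
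\end{equation}
For targets of bounded Barron norm, $E_\infty$ is bounded, and we determine the worst-case order of $\Delta_T$ in five cases. The lower bounds require $T$ to exceed a constant.
\begin{enumerate}
    \item Measurement noise of size $\delta$: the order is $\delta\sqrt T$ for $T\lesssim\delta^{-2}$.
    \item A Radon--Nikodym bias of size $\varepsilon$: the order is $\varepsilon$, even for $T=\infty$.
    \item A Wasserstein bias of size $\varepsilon$: the order is $\sqrt\varepsilon$ for fixed $T$.
    \item A sample of size $n$: the order is at most $\sqrt T(\log d/n)^{1/4}$ for $T\lesssim\sqrt{n/\log d}$. If $d\ge n^2$, this is the minimax rate over all estimators of the path.
    \item A parameter grid of mesh size $h$: the order is $\sqrt h$ for fixed $T$.
\end{enumerate}
The fourth case is our main result. It shows that the inverse scale space path is intrinsically harder to learn than the target or its Tikhonov path, and that running the flow on the data is nevertheless an optimal way to learn it.

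All upper bounds follow from a comparison theorem proved in Section~\ref{sec:compare}. Section~\ref{sec:example} contains the example behind the lower bounds. The five cases are treated in Sections~\ref{sec:noise} to~\ref{sec:grid}.

\subsection{Background information}
We recall the function space and the flow in the form used below.

\subsubsection{Barron spaces}
Let $\X=[-2,2]^d$ and $\Omega=\{w=(a,b)\in\R^d\times\R:\norm{a}_1+\abs b=1\}$, and put $\sigma_w(x)=\max(0,a^\intercal x+b)$. Then $0\le\sigma_w\le2$ on $\X$, and $\sigma_w$ is $1$-Lipschitz for the $\ell^\infty$ norm. For a signed Radon measure $\mu\in\MC(\Omega)$, a probability measure $\rho$ on $\X$ and $\phi\in L^2(\rho)$, set
\begin{equation}
    K\mu=\int_\Omega\sigma_w\,d\mu(w),\qquad
    L_\rho\phi(w)=\int_\X\phi\,\sigma_w\,d\rho,\qquad
    J(\mu)=\abs\mu(\Omega).
\end{equation}
Fubini's theorem gives $\int L_\rho\phi\,d\mu=\int\phi\,K\mu\,d\rho$. The Barron space $\B$ is the range of $K$, with norm $\norm f_\B=\inf\{J(\mu):K\mu=f\}$. This is the $\ell^1$ normalisation of \citet{e2022}. The weight $1+\norm a_1+\abs b$ of \citet{heeringa} is constant on $\Omega$, so omitting it only rescales time. An affine function $a^\intercal x+b$ has Barron norm at most $2(\norm a_1+\abs b)$.

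\subsubsection{The inverse scale space flow}
A \emph{flow with data $(\rho,f)$}, where $f\in L^2(\rho)$, is a weak$^*$ measurable and locally bounded curve $t\mapsto\mu_t\in\MC(\Omega)$ such that
\begin{equation}\label{eq:flow}
    r_t=\int_0^t(f-K\mu_s)\,ds,\qquad p_t=L_\rho r_t,\qquad p_t\in\partial J(\mu_t)\quad\text{for a.e. }t.
\end{equation}
The inclusion means that $\norm{p_t}_\infty\le1$ and $\int p_t\,d\mu_t=J(\mu_t)$. The first of these conditions holds for all $t$ by continuity. For existence we refer to \citet[Section 2.2]{heeringa}; measurability can be arranged by a measurable selection. They also require $\mu_t$ to minimise the loss over $\partial J^*(p_t)$. By the uniqueness statement in Lemma~\ref{lem:basic}, this leads to the same networks in $L^2(\rho)$. The measures need not be unique, and our results hold for every choice.

\subsection{Notation and definitions}
Unless indicated otherwise, $\norm\cdot$ is the norm of $L^2(\rho)$. Brackets $\ip\cdot\cdot$ denote its inner product, and also the pairing of a bounded Borel function on $\Omega$ with a measure. The Wasserstein distance $W_1$ refers to the $\ell^\infty$ norm on $\X$. We write $z_+=\max(z,0)$. The letters $c$, $C$ and $C_1$ stand for positive absolute constants.

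\section{Comparison of two flows}\label{sec:compare}
In this section we bound the distance between a flow and a curve that solves \eqref{eq:flow} with two kinds of error. One is measured in $L^2(\rho)$ and the other uniformly over the neurons. We first collect a priori bounds, then estimate the Bregman divergence between the two curves, and finally convert that estimate into one for the networks.

A \emph{perturbed flow} on $[0,2T]$ is a bounded, weak$^*$ measurable curve $\nu_t\in\MC(\Omega)$ such that
\begin{equation}\label{eq:perturbed}
    q_t=\int_0^t\big(L_\rho(f-K\nu_s+e_s)+\eta_s\big)\,ds,\qquad
    \norm{q_t}_\infty\le1,\qquad \ip{q_t}{\nu_t}=J(\nu_t)
\end{equation}
for almost every $t$. Here $e\in L^2(0,2T;L^2(\rho))$, and $\eta$ is Bochner integrable with values in the bounded Borel functions on $\Omega$. In all our applications, $e_t$ and $\eta_t$ are continuous affine functions of $K\nu_t\in\mathcal C(\X)$, so these integrability requirements are met.

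\begin{theorem}[Comparison]\label{th:compare}
Let $\mu$ be a flow with data $(\rho,f)$ and let $\nu$ be a perturbed flow. Suppose that $J(\mu_t)\le M$, $J(\nu_t)\le M$ and $\norm{\eta_t}_\infty\le\beta$ for almost every $t\le2T$. Then
\begin{equation}
    \Delta_T\le32\sqrt{\Lambda E_T}+112\Lambda,
    \qquad\text{where}\quad
    \Lambda=\int_0^{2T}\norm{e_t}^2dt+M\beta T .
\end{equation}
\end{theorem}

\subsection{A priori bounds}
We use the following observation repeatedly. For almost every $t$, the function $s\mapsto\ip{q_s}{\nu_t}$ is bounded above by $J(\nu_t)$, attains this value at $s=t$, and is differentiable there. The same is true for $p$ and $\mu$. Hence
\begin{equation}\label{eq:orth}
    \ip{\partial_tp_t}{\mu_t}=0,\qquad\ip{\partial_tq_t}{\nu_t}=0\qquad\text{for a.e. }t.
\end{equation}
The next lemma consists of standard facts and a variant for noisy data. We include the proof for completeness.

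\begin{lemma}\label{lem:basic}
Let $\mu$ be a flow with data $(\rho,f)$. The following hold outside a null set of times.
\begin{enumerate}
    \item[(i)] $\norm{f-K\mu_t}\le\norm f$ and $J(\mu_t)\le t\norm f^2$.
    \item[(ii)] $K\mu_t\in L^2(\rho)$ is determined by the data, and $\norm{f-K\mu_t}$ is non-increasing.
    \item[(iii)] If $f\in\B$, then $E_\infty\le\norm f_\B$ and $J(\mu_t)\le2\norm f_\B$.
    \item[(iv)] If $f^\circ\in\B$ and $\norm{L_\rho(f-f^\circ)}_\infty\le N$, then $J(\mu_t)\le5\norm{f^\circ}_\B$ whenever $8tN\le1$.
\end{enumerate}
Statements (i) and (ii) remain true when $\Omega$ is replaced by a closed subset.
\end{lemma}
\begin{proof}
By \eqref{eq:orth}, $f-K\mu_t$ and $K\mu_t$ are orthogonal, so both have norm at most $\norm f$. Together with $J(\mu_t)=\ip{r_t}{K\mu_t}$ this gives (i).

Two flows $\mu,\mu'$ with the same data satisfy $\frac12\partial_t\norm{r_t-r'_t}^2=-\ip{p_t-p'_t}{\mu_t-\mu'_t}\le0$. This proves uniqueness on every initial time interval. The same computation shows that $\norm{r_{t+s}-r_t}$ is non-increasing in $t$. Dividing by $s$ and letting $s\to0$ completes (ii).

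For (iii) and (iv), put $B=\norm{f^\circ}_\B$, $v^\circ_t=f^\circ-K\mu_t$ and $r^\circ_t=\int_0^tv^\circ_s\,ds$. Fix $T$ and let $M$ be the essential supremum of $J(\mu_t)$ on $[0,T]$. Since $\norm{L_\rho r_t^\circ}_\infty\le1+tN$, we have $\ip{r^\circ_t}{f^\circ}\le(1+tN)B$. Orthogonality gives $\norm{v_s^\circ}^2=\ip{v_s^\circ}{f^\circ}+\ip{f-f^\circ}{K\mu_s}$, so for $t\le T$
\begin{equation}\label{eq:energy}
    \int_0^t\norm{v_s^\circ}^2ds\le(1+tN)B+tNM .
\end{equation}
Expanding the squares in (ii) yields $\norm{v_t^\circ}^2\le\norm{v_s^\circ}^2+4NM$ for $s\le t$. Therefore
\begin{align*}
    J(\mu_t)&=\ip{r_t^\circ}{f^\circ}-\ip{r_t^\circ}{v_t^\circ}+t\ip{f-f^\circ}{K\mu_t}\\
    &\le(1+tN)B+\frac12\int_0^t\big(\norm{v_s^\circ}^2+\norm{v_t^\circ}^2\big)ds+tNM &&\text{Young's ineq.}\\
    &\le2(1+tN)B+4tNM. &&\text{by \eqref{eq:energy}}
\end{align*}
With $f^\circ=f$ and $N=0$, this and \eqref{eq:energy} give (iii). If $8TN\le1$, we obtain $M\le\frac94B+\frac12M$, which gives (iv).
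\end{proof}

\subsection{The Bregman divergence between the flows}
For the rest of this section we work under the assumptions of Theorem~\ref{th:compare} and write
\begin{equation}
    v_t=f-K\mu_t,\qquad\tilde v_t=f-K\nu_t,\qquad u_t=v_t-\tilde v_t,\qquad m_t=\tfrac12(v_t+\tilde v_t).
\end{equation}
Thus $\Delta_T=\int_0^T\norm{u_t}^2dt$. The symmetric Bregman divergence between the flows is
\begin{equation}
    D_t=\ip{p_t-q_t}{\mu_t-\nu_t}=J(\mu_t)-\ip{q_t}{\mu_t}+J(\nu_t)-\ip{p_t}{\nu_t}\ge0 .
\end{equation}

\begin{lemma}\label{lem:bregman}
Let $z_t=\int_0^t(u_s-e_s)\,ds$ and $A_t=\int_0^t\norm{e_s}\,ds$. For $t\le2T$,
\begin{equation}\label{eq:z}
    \norm{z_t}^2+2\int_0^tD_s\,ds\le4A_t^2+4M\beta t^2 .
\end{equation}
Moreover, $\int_0^Tt^{-1}D_t\,dt\le8\Lambda$.
\end{lemma}
\begin{proof}
We have $p_t-q_t=L_\rho z_t-\int_0^t\eta_s\,ds$ and $K(\mu_t-\nu_t)=-\partial_tz_t-e_t$. Hence
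\begin{equation*}
    D_t\le-\tfrac12\partial_t\norm{z_t}^2+\norm{z_t}\norm{e_t}+2M\beta t .
\end{equation*}
With $Z_t=\max_{s\le t}\norm{z_s}$, integration gives
\begin{equation*}
    \norm{z_t}^2+2\int_0^tD_s\,ds\le2Z_tA_t+2M\beta t^2\le\tfrac12Z_t^2+2A_t^2+2M\beta t^2 .
\end{equation*}
The right-hand side is non-decreasing in $t$, so it also bounds $Z_t^2$. Thus $Z_t^2\le4A_t^2+4M\beta t^2$, and \eqref{eq:z} follows. Next,
\begin{align*}
    \int_0^T\frac{D_t}t\,dt
    &=\frac1T\int_0^TD_t\,dt+\int_0^T\frac1{s^2}\int_0^sD_t\,dt\,ds &&\text{Tonelli}\\
    &\le2\int_0^\infty\frac{A_{\min(s,T)}^2}{s^2}\,ds+4M\beta T &&\text{by \eqref{eq:z}}\\
    &\le8\int_0^T\norm{e_s}^2ds+4M\beta T, &&\text{Hardy's ineq.}
\end{align*}
which is at most $8\Lambda$.
\end{proof}

\subsection{From the Bregman divergence to the networks}
Since $J$ is not strictly convex, $D_t$ does not control $\norm{u_t}$ at the same time $t$. It does control $\norm{u_s}$ at slightly later times, up to a term that almost cancels after integration in $t$.

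\begin{lemma}\label{lem:twotime}
For almost every $t$ and every $t'\in[t,2T]$,
\begin{equation}
    \int_t^{t'}\Big(\tfrac12\norm{u_s}^2+2\norm{m_s}^2-2\norm{m_t}^2\Big)ds
    \le D_t+\int_t^{t'}\big(\norm{e_s}^2+4M\beta\big)ds .
\end{equation}
\end{lemma}
\begin{proof}
We have $\ip{p_{t'}+q_{t'}}{\mu_t+\nu_t}\le2J(\mu_t)+2J(\nu_t)$. Subtracting $\ip{p_t+q_t}{\mu_t+\nu_t}$ from both sides gives
\begin{equation}\label{eq:four}
    \int_t^{t'}\ip{\partial_sp_s+\partial_sq_s}{\mu_t+\nu_t}\,ds\le D_t .
\end{equation}
Put $g=m_s-m_t$. Then $K(\mu_t+\nu_t-2\mu_s)=2g+u_s$ and $K(\mu_t+\nu_t-2\nu_s)=2g-u_s$. For almost every $s$, the integrand in \eqref{eq:four} therefore equals
\begin{align*}
    &\ip{\partial_sp_s}{\mu_t+\nu_t-2\mu_s}+\ip{\partial_sq_s}{\mu_t+\nu_t-2\nu_s} &&\text{by \eqref{eq:orth}}\\
    &\quad\ge\ip{v_s}{2g+u_s}+\ip{\tilde v_s+e_s}{2g-u_s}-4M\beta &&\text{by \eqref{eq:flow}, \eqref{eq:perturbed}}\\
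    &\quad=\norm{u_s}^2+4\ip{m_s}{g}+\ip{e_s}{2g-u_s}-4M\beta\\
    &\quad=\norm{u_s}^2+2\norm{m_s}^2-2\norm{m_t}^2+2\norm g^2+\ip{e_s}{2g-u_s}-4M\beta\\
    &\quad\ge\tfrac12\norm{u_s}^2+2\norm{m_s}^2-2\norm{m_t}^2-\norm{e_s}^2-4M\beta . &&\text{Young's ineq.}
\end{align*}
Inserting this into \eqref{eq:four} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compare}]
Fix $\kappa\in(0,\frac12]$ and put $\ell=\log(1+\kappa)$. For integrable $F\ge0$, the substitution $s=\varsigma t$ gives
\begin{equation*}
    \int_0^T\frac1t\int_t^{(1+\kappa)t}F(s)\,ds\,dt=\int_1^{1+\kappa}\frac1\varsigma\int_0^{\varsigma T}F(s)\,ds\,d\varsigma ,
\end{equation*}
which lies between $\ell\int_0^TF$ and $\ell\int_0^{2T}F$. Apply Lemma~\ref{lem:twotime} with $t'=(1+\kappa)t$, divide by $t$ and integrate over $(0,T)$. With $Q=\int_0^T\norm{m_t}^2dt$, Lemma~\ref{lem:bregman} then yields
\begin{equation*}
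    \ell\big(\tfrac12\Delta_T+2Q\big)-2\kappa Q\le8\Lambda+8\ell\Lambda .
\end{equation*}
Since $1/\ell\le1/\kappa+1/2$, it follows that $\frac12\Delta_T\le\kappa Q+8\Lambda/\kappa+12\Lambda$. From $m_t=v_t-u_t/2$ we get $Q\le2E_T+\Delta_T/2$. As $\kappa\le\frac12$, we conclude that
\begin{equation*}
    \Delta_T\le8\kappa E_T+\frac{32\Lambda}\kappa+48\Lambda .
\end{equation*}
If $\Lambda,E_T>0$, choose $\kappa=\min(\frac12,2\sqrt{\Lambda/E_T})$. If $E_T=0$, take $\kappa=\frac12$, and if $\Lambda=0$, let $\kappa\to0$.
\end{proof}

\section{A flow with a delayed jump}\label{sec:example}
In this section we solve the flow explicitly for a family of affine targets. The unperturbed flow first selects the constant neuron and later a second neuron. There are also \emph{decoys}, whose average differs from the constant neuron by an amount of order $\vartheta$. An advantage of order $\vartheta^2$ is enough for the flow to select the decoys instead, and doing so delays the second neuron by an amount proportional to $\vartheta$.

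Fix $d\ge3$, $T\ge8$, $\theta\in(0,\frac14]$ and $\gamma\in[0,\frac12]$, and put
\begin{equation}\label{eq:parameters}
    \lambda=(2T)^{-1/2},\qquad\vartheta=\theta\lambda,\qquad t_*=T/2,\qquad t_1=(1+\theta/2)t_* .
\end{equation}
Then $\lambda\le\frac14$, $t_*\ge4$, $\lambda^2t_*=\frac14$ and $\lambda^2t_1\le\frac9{32}$. Let $\xi_1,\dots,\xi_d$ be independent uniform signs, and let $\rho$ be the law of the point $x\in\X$ given by
\begin{equation}\label{eq:design}
    x_1=\tfrac34+\lambda(\xi_1+\xi_2),\qquad x_2=\lambda\xi_1,\qquad x_j=1+\vartheta\xi_2+\gamma\xi_j\quad(j\ge3).
\end{equation}
We identify functions of $x$ with functions of the signs. Let $w_0\in\Omega$ be the neuron with $b=1$, and let $w_j$ be the neuron with $a_j=1$. On the support of $\rho$ we have $\sigma_{w_0}=1$, and $\sigma_{w_j}=x_j$ for $j=1$ and $j\ge3$.

Call a non-empty set $S\subseteq\{3,\dots,d\}$ \emph{admissible} if $\gamma^2=\abs S\vartheta^2$. For such a set define
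\begin{equation}
    g_S=\frac\gamma{\abs S}\sum_{j\in S}\xi_j=\frac1{\abs S}\sum_{j\in S}x_j-1-\theta\big(x_1-x_2-\tfrac34\big),
    \qquad f_0=1+x_2,\qquad f_S=f_0+2g_S .
\end{equation}
The first expression for $g_S$ shows that $\norm{g_S}=\vartheta$. The second extends $g_S$ to $\X$ as an affine function, and we find $\norm{f_0}_\B\le3$ and $\norm{f_S}_\B\le10$.

\begin{theorem}[Delayed jump]\label{th:delay}
For every admissible $S$, the flows with data $(\rho,f_0)$ and $(\rho,f_S)$ satisfy $\Delta_T\ge\theta/32$.
\end{theorem}

To verify that a given curve is a flow, we have to bound $p_t$ on all of $\Omega$. The first lemma shows that only the neurons that act linearly on the data need attention.

\begin{lemma}\label{lem:linear}
Let $\phi=\phi_0+\sum_{l=1}^d\phi_l\xi_l$, with real coefficients such that
\begin{equation}\label{eq:small}
    \abs{\phi_0}\le\tfrac98,\qquad\lambda(\abs{\phi_1}+\abs{\phi_2})\le\tfrac38,\qquad\gamma\abs{\phi_l}\le\tfrac18\quad(l\ge3).
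\end{equation}
Then every $w=(a,b)\in\Omega$ satisfies
\begin{equation}\label{eq:alternative}
    \abs{L_\rho\phi(w)}\le1\qquad\text{or}\qquad L_\rho\phi(w)=b\ip\phi1+\sum_{j=1}^da_j\ip\phi{x_j}.
\end{equation}
In particular, $\norm{L_\rho\phi}_\infty\le1$ if $\abs{\ip\phi1}\le1$ and $\abs{\ip\phi{x_j}}\le1$ for all $j$. For $\gamma=0$, the lemma remains true if $x_3$ is multiplied by a factor in $[1,\frac32]$.
\end{lemma}
\begin{proof}
Write $a^\intercal x+b=k_0+\sum_{l\ge1}k_l\xi_l$. If $k_0\ge\sum_{l\ge1}\abs{k_l}$, then $\sigma_w=a^\intercal x+b$ on the support of $\rho$, and the second alternative holds.

Otherwise $0\le\sigma_w\le\sum_{l\ge1}(\abs{k_l}+k_l\xi_l)$, so $0\le\E\sigma_w\le\sum_{l\ge1}\abs{k_l}$. Flipping $\xi_l$ changes $\sigma_w$ by at most $2\abs{k_l}$, so $\abs{\E[\xi_l\sigma_w]}\le\abs{k_l}$. Let $x_{jl}$ be the coefficient of $\xi_l$ in $x_j$. Since $k_l=\sum_ja_jx_{jl}$ and $\norm a_1\le1$,
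\begin{equation*}
    \abs{L_\rho\phi(w)}\le\sum_{l\ge1}(\abs{\phi_0}+\abs{\phi_l})\abs{k_l}\le\max_j\sum_{l\ge1}(\abs{\phi_0}+\abs{\phi_l})\abs{x_{jl}} .
\end{equation*}
For $j\le2$ the last sum is at most $\frac9{16}+\frac38<1$. For $j\ge3$ it is at most $\frac98\cdot\frac9{16}+\frac3{32}+\frac18<1$. If $\gamma=0$, the coefficients $x_{3l}$ of the rescaled coordinate are dominated by those of $x_1$, so the same bound applies.
\end{proof}

\begin{lemma}\label{lem:null}
The flow with data $(\rho,f_0)$ satisfies $\ip{K\mu_t}{\xi_1}=\lambda/2$ for almost every $t\in[t_*,t_1]$.
\end{lemma}
\begin{proof}
Set $\mu_t=0$ on $[0,1)$, $\mu_t=\delta_{w_0}$ on $[1,t_*)$, and $\mu_t=\frac58\delta_{w_0}+\frac12\delta_{w_1}$ on $[t_*,t_1]$. On the last interval, $K\mu_t=1+\lambda(\xi_1+\xi_2)/2$. With $s=(t-t_*)_+/2$ we obtain
\begin{equation*}
    r_t=\min(t,1)+(t-s)\lambda\xi_1-s\lambda\xi_2 ,
\end{equation*}
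which satisfies \eqref{eq:small}. Its correlations are
\begin{align*}
    \ip{r_t}1&=\min(t,1), & \ip{r_t}{x_1}&=\tfrac34\min(t,1)+\lambda^2\min(t,t_*),\\
    \ip{r_t}{x_2}&=(t-s)\lambda^2, & \ip{r_t}{x_j}&=\min(t,1)-s\theta\lambda^2\quad(j\ge3).
\end{align*}
They all lie in $[0,1]$, so $\norm{p_t}_\infty\le1$ by Lemma~\ref{lem:linear}. Moreover, $\mu_t\ge0$ and $p_t=1$ on its support. Thus $\mu$ solves \eqref{eq:flow} on $[0,t_1]$, and the claim follows from Lemma~\ref{lem:basic}(ii).
\end{proof}

The next lemma describes the integrated residual of a flow that has used the decoys with accumulated weight $s$. Its main point is that the correlation with $x_1$ stays under control until time $t_1$.

\begin{lemma}\label{lem:decoy}
Let $g=0$ or $g=g_S$ with $S$ admissible. Let $0\le s\le t\le t_1$ with $t-s\le\frac98$, and suppose that $s\ge t_*/2$ if $t\ge t_*$. Then $\phi=t(f_0+2g)-s(1+\vartheta\xi_2+g)$ satisfies \eqref{eq:small} and
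\begin{equation}
    \ip\phi1=t-s,\qquad0\le\ip\phi{x_1}\le\tfrac34(t-s)+\tfrac14,\qquad0\le\ip\phi{x_2}\le\tfrac12 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\phi=(t-s)+t\lambda\xi_1-s\vartheta\xi_2+(2t-s)g$. Hence $\lambda(\abs{\phi_1}+\abs{\phi_2})\le(1+\theta)\lambda^2t_1\le\frac38$ and $\gamma\abs{\phi_l}\le2t_1\vartheta^2\le\frac18$ for $l\ge3$. Furthermore, $\ip\phi{x_2}=t\lambda^2$ and $\ip\phi{x_1}=\frac34(t-s)+\lambda^2(t-s\theta)$. The assumption on $s$ and the definition of $t_1$ give $0\le t-s\theta\le t_*$, and $\lambda^2t_*=\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:delay}]
Let $t_0=1/(1+2\vartheta^2)$. Set $\nu_t=0$ on $[0,t_0)$ and $\nu_t=\abs S^{-1}\sum_{j\in S}\delta_{w_j}$ on $[t_0,t_1]$. On the second interval, $K\nu_t=1+\vartheta\xi_2+g_S$. The integrated residual for the target $f_S$ is therefore the function $\phi$ of Lemma~\ref{lem:decoy} with $g=g_S$ and $s=(t-t_0)_+$. Since $t-s=\min(t,t_0)\le1$ and $t_*\ge4$, that lemma applies, and the correlations of $\phi$ with $1$, $x_1$ and $x_2$ lie in $[0,1]$. For $j\ge3$,
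\begin{equation*}
    \ip\phi{x_j}=\begin{cases}(t-s)(1+2\vartheta^2)&j\in S,\\ t-s-s\vartheta^2&j\notin S.\end{cases}
\end{equation*}
Both values lie in $[0,1]$, and the first equals $1$ for $t\ge t_0$. By Lemma~\ref{lem:linear}, $\nu$ is a flow with data $(\rho,f_S)$ on $[0,t_1]$. Since $\ip{K\nu_t}{\xi_1}=0$, Lemma~\ref{lem:null} gives
\begin{equation}\label{eq:gap}
    \Delta_T\ge(t_1-t_*)\frac{\lambda^2}4=\frac\theta{32}.
\end{equation}
By uniqueness, this holds for every choice of the two flows.
\end{proof}

\section{Measurement noise}\label{sec:noise}
In this section we perturb the target. Although $\Delta_T$ is a squared distance, it turns out to be linear in the noise level. Here $\mu$ and $\nu$ are flows with data $(\rho,f)$ and $(\rho,f^\delta)$.

\begin{theorem}[Measurement noise]\label{th:noise}
If $\norm{f^\delta-f}\le\delta$, then for all $T>0$
\begin{equation}
    \Delta_T\le46\,\delta\sqrt{TE_T}+224\,\delta^2T .
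\end{equation}
Conversely, if $8\le T\le1/(8\delta^2)$, there are data with $d=3$, $\norm f_\B\le3$ and $\norm{f^\delta-f}=\delta$ for which $\Delta_T\ge\delta\sqrt T/46$.
\end{theorem}
\begin{proof}
The curve $\nu$ is a perturbed flow with $e_t=f^\delta-f$ and $\eta=0$. So Theorem~\ref{th:compare} applies with $\Lambda\le2T\delta^2$. For the converse, use Theorem~\ref{th:delay} with $S=\{3\}$, $\theta=\delta\sqrt{T/2}$ and $\gamma=\vartheta=\delta/2$.
\end{proof}

\section{Biased sampling}\label{sec:bias}
In this section we perturb the input distribution. We consider the two notions of bias introduced by \citet{heeringa}, as well as sampling itself. Throughout, $\mu$ is a flow with data $(\rho,f)$, and distances are measured with the true distribution $\rho$. In the first two theorems, $\nu$ is a flow with data $(\rho^\varepsilon,f)$.

\begin{theorem}[Biased sampling -- Radon--Nikodym]\label{th:rn}
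Suppose that $\rho^\varepsilon\ll\rho$ and $\norm{1-d\rho^\varepsilon/d\rho}_{L^\infty(\rho)}\le\varepsilon$. If $f\in\B$ and $\varepsilon\le\frac12$, then
\begin{equation}
    \Delta_\infty\le158\,\varepsilon\norm f_\B ,
\end{equation}
and for each such $\varepsilon$ there is an example with $\norm f_\B=1$ and $\Delta_\infty\ge\varepsilon$. If $f\in L^2(\rho)$ is arbitrary and $\varepsilon\le1/250$, then $\Delta_T\le250\,\varepsilon E_T$ for all $T>0$.
\end{theorem}

\begin{theorem}[Biased sampling -- Wasserstein]\label{th:wasserstein}
If $\norm f_\B\le B$ and $W_1(\rho,\rho^\varepsilon)\le\varepsilon$, then for all $T>0$
\begin{equation}
    \Delta_T\le CB\big(\sqrt{\varepsilon TB}+\varepsilon TB\big).
\end{equation}
Conversely, for every $\varepsilon\in(0,\frac1{100}]$ there is an example with $d=3$, $B=3$ and $\Delta_8\ge\sqrt\varepsilon/96$.
\end{theorem}

Let $\mathcal P_d$ be the set of laws $P$ of a pair $(x,y)\in\X\times[-1,1]$ whose regression function $\E[y\mid x]$ has a version $f$ with $\norm f_\B\le1$. Let $\rho$ be the law of $x$. Given $n$ independent samples $(x^i,y^i)$ from $P$, let $\rho_n$ be the empirical measure of the inputs, and let $f_n\in L^2(\rho_n)$ assign to each input its label, averaged over repetitions. An \emph{empirical flow} is a flow $\nu$ with data $(\rho_n,f_n)$. An \emph{estimator} is any measurable map from samples to paths $\hat u\in L^2(0,T;L^2(\rho))$. It is allowed to know $\rho$.

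\begin{theorem}[Finite samples -- minimax rate]\label{th:minimax}\leavevmode
\begin{enumerate}
\item[(a)] Let $P\in\mathcal P_d$, $\alpha\in(0,1)$ and $\tau=\sqrt{\log(2d/\alpha)/n}$. With probability at least $1-\alpha$, every empirical flow satisfies
\begin{equation}
    \Delta_T\le C\sqrt T\,\Big(\frac{\log(2d/\alpha)}n\Big)^{1/4}\qquad\text{for all }T\le c/\tau .
\end{equation}
\item[(b)] Let $n\ge2$, $d\ge n^2$ and $80\le T\le\sqrt{n/\log d}$. For every estimator $\hat u$ there is a $P\in\mathcal P_d$ such that, with probability at least $\frac14$,
\begin{equation}
    \int_0^T\norm{K\mu_t-\hat u_t}^2dt\ge10^{-4}\sqrt T\,\Big(\frac{\log d}n\Big)^{1/4}.
\end{equation}
\end{enumerate}
\end{theorem}

The three theorems are proved in the following three subsections.

\subsection{Radon--Nikodym}
A bounded change of density produces an $L^2$ error that is proportional to the current residual. Since the residual of a Barron target is square integrable in time, no early stopping is needed.

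\begin{proof}[Proof of Theorem~\ref{th:rn}]
The curve $\nu$ is a perturbed flow with $\eta=0$ and $e_t=(d\rho^\varepsilon/d\rho-1)(f-K\nu_t)$. For $\varepsilon\le\frac12$ the density lies in $[\frac12,\frac32]$, so
\begin{equation}\label{eq:rn}
    \Lambda\le2\varepsilon^2\int_0^{2T}\norm{f-K\nu_t}^2_{L^2(\rho^\varepsilon)}\,dt .
\end{equation}
If $f\in\B$, Lemma~\ref{lem:basic}(iii) for both flows gives $\Lambda\le2\varepsilon^2\norm f_\B$ and $E_T\le\norm f_\B$. Theorem~\ref{th:compare} yields $\Delta_T\le(46\varepsilon+224\varepsilon^2)\norm f_\B$, and we let $T\to\infty$.

For general $f$, the integrand in \eqref{eq:rn} is non-increasing by Lemma~\ref{lem:basic}(ii). Hence
\begin{equation*}
    \Lambda\le6\varepsilon^2\int_0^T\norm{f-K\nu_t}^2dt\le12\varepsilon^2(E_T+\Delta_T).
\end{equation*}
For $\varepsilon\le1/250$, Theorem~\ref{th:compare} gives $\Delta_T\le125\varepsilon(E_T+\Delta_T)$, and therefore $\Delta_T\le250\varepsilon E_T$.

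For the example, take $d=1$ and $f(x)=x_+$, so that $\norm f_\B=1$. Consider a distribution on $\{-2,2\}$ with mass $\pi>0$ at $2$. Its adjoint operator maps $f$ to $w\mapsto2\pi\sigma_w(2)$, which attains its maximum $4\pi$ at $w=(1,0)$. The network of the flow is therefore $0$ before time $1/(4\pi)$ and $f$ afterwards. With $\pi=\frac12$ for $\rho$ and $\pi=\frac{1-\varepsilon}2$ for $\rho^\varepsilon$, we get $\Delta_\infty=\varepsilon/(1-\varepsilon)$.
\end{proof}

In this example $\norm{K\mu_t-K\nu_t}=\norm f$ on an interval of positive length for every $\varepsilon>0$. So there is no stability estimate that is uniform in time.

\subsection{Wasserstein}
Moving the inputs produces an error of the second kind in \eqref{eq:perturbed}. Such an error enters $\Lambda$ linearly, which accounts for the square root.

\begin{proof}[Proof of Theorem~\ref{th:wasserstein}]
The curve $\nu$ is a perturbed flow with $e=0$ and $\eta_t=(L_{\rho^\varepsilon}-L_\rho)(f-K\nu_t)$. By Lemma~\ref{lem:basic}(iii) we may take $M=2B$, and we have $\norm{f-K\nu_t}_\B\le3B$ and $E_T\le B$. Every product $\sigma_w\sigma_{w'}$ is $4$-Lipschitz, so we may take $\beta=12\varepsilon B$. Theorem~\ref{th:compare} with $\Lambda=24\varepsilon TB^2$ gives the upper bound.

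For the converse, use \eqref{eq:design} with $d=3$, $T=8$, $\gamma=0$ and $\theta=\frac43\sqrt\varepsilon$, and take $f=f_0$. Then $\lambda=\frac14$, $t_*=4$ and $\vartheta^2=\varepsilon/9$. Write $\psi=1+\vartheta\xi_2$. For $t_0\in[\frac12,1]$ and $t\le t_1$, consider
\begin{equation}\label{eq:single}
    \phi=tf_0-s\psi,\qquad s=\frac{(t-t_0)_+}{1+\vartheta^2}.
\end{equation}
This is the integrated residual of a path that equals $0$ before $t_0$ and $\psi/(1+\vartheta^2)$ afterwards. It satisfies
\begin{equation}\label{eq:single2}
    \ip\phi\psi=\min(t,t_0),\qquad t-s=\min(t,t_0)+s\vartheta^2\le t_0+8\vartheta^2 ,
\end{equation}
and $s\ge2$ for $t\ge4$. Thus Lemma~\ref{lem:decoy} applies with $g=0$.

Take $t_0=1-8\vartheta^2$, and let $\rho^\varepsilon$ be the law of $(x_1,x_2,\psi/t_0)$. Each point moves by at most $9\vartheta^2=\varepsilon$. The correlations of $\phi$ with $1$, $x_1$, $x_2$ and $\psi/t_0$ lie in $[0,1]$, and the last one equals $1$ for $t\ge t_0$. By Lemma~\ref{lem:linear}, the curve that equals $0$ before $t_0$ and $t_0(1+\vartheta^2)^{-1}\delta_{w_3}$ afterwards is a flow with data $(\rho^\varepsilon,f_0)$ on $[0,t_1]$.

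Consequently, for any flow $\nu$ with these data and almost every $t\le t_1$, the value of $K\nu_t$ at the moved point does not depend on $\xi_1$. As $K\nu_t$ is $6$-Lipschitz by Lemma~\ref{lem:basic}(iii), we have $\abs{\ip{K\nu_t}{\xi_1}}\le6\varepsilon\le\frac1{16}$ in $L^2(\rho)$. Lemma~\ref{lem:null} now gives $\Delta_8\ge(t_1-t_*)/256=\sqrt\varepsilon/96$.
\end{proof}

\subsection{Finite samples}
For the upper bound we need to control the two empirical processes
\begin{equation}
    N=\sup_{w\in\Omega}\Big|\frac1n\sum_{i=1}^n(y^i-f(x^i))\sigma_w(x^i)\Big|,\qquad
    G=\sup_{w,w'\in\Omega}\Big|\int_\X\sigma_w\sigma_{w'}\,d(\rho_n-\rho)\Big| .
\end{equation}
This is a standard Rademacher complexity estimate, as in \citet{e2019}.

\begin{lemma}\label{lem:empirical}
With probability at least $1-\alpha$, we have $N+G\le C_1\tau$.
\end{lemma}
\begin{proof}
Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. A linear function on $\Omega$ is maximal at one of the $2d+2$ vertices. The maximal inequality for sub-Gaussian variables \citep[Section 2.5]{boucheron} therefore gives
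\begin{equation*}
    \E\sup_{(a,b)\in\Omega}\Big|\frac1n\sum_{i=1}^n\epsilon_i(a^\intercal x^i+b)\Big|\le2\sqrt{\frac{2\log(2d+2)}n}.
\end{equation*}
By the contraction principle \citep[Theorem 4.12]{ledoux}, composing the summands with $L$-Lipschitz maps that vanish at zero increases such an average by a factor of at most $2L$. The summands of $N$ are centred and arise from $a^\intercal x^i+b$ by such maps with $L=2$. For $G$, we use $4\sigma_w\sigma_{w'}=(\sigma_w+\sigma_{w'})^2-(\sigma_w-\sigma_{w'})^2$ and apply the principle to the square on $[-4,4]$ and then to the ReLU. Symmetrisation gives $\E(N+G)\le C\sqrt{\log(2d)/n}$. Replacing one sample changes $N+G$ by at most $12/n$, so the bounded differences inequality \citep[Theorem 6.2]{boucheron} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}(a)]
We work on the event of Lemma~\ref{lem:empirical} and take $c=1/(16C_1)$, so that $16TN\le1$. Since $N=\norm{L_{\rho_n}(f_n-f)}_\infty$, Lemma~\ref{lem:basic}(iv) gives $J(\nu_t)\le5$ for almost every $t\le2T$. Lemma~\ref{lem:basic}(iii) gives $J(\mu_t)\le2$ and $E_T\le1$. The empirical flow is a perturbed flow with $e=0$ and
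\begin{equation}\label{eq:eta}
    \eta_t=L_{\rho_n}(f_n-f)+(L_{\rho_n}-L_\rho)(f-K\nu_t),\qquad\norm{\eta_t}_\infty\le N+6G\le6C_1\tau .
\end{equation}
Hence Theorem~\ref{th:compare} applies with $\Lambda=30C_1T\tau\le2$, and it gives $\Delta_T\le C\sqrt{T\tau}$.
\end{proof}

For the lower bound, we spread the advantage of the decoys over so many coordinates that no test can detect it.

\begin{proof}[Proof of Theorem~\ref{th:minimax}(b)]
Put $\tau_0=\sqrt{\log d/n}\le\frac1{80}$, $T'=T/10\ge8$ and $k=\lceil2/\tau_0\rceil\le3/\tau_0$. We use the construction of Section~\ref{sec:example} with $T'$ in place of $T$, with $\gamma=\frac12$, and with $\theta^2=T'/(2k)$. Then
\begin{equation}\label{eq:theta}
    \frac{T\tau_0}{60}\le\theta^2\le\frac{T\tau_0}{40}\le\frac1{16}.
\end{equation}
Moreover $\vartheta^2=1/(4k)$, so every set $S$ of $k$ decoys is admissible, and $2g_S=k^{-1}\sum_{j\in S}\xi_j\in[-1,1]$.

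Let $x\sim\rho$ and $y=f_0(x)+\zeta$ with $\zeta\in\{-1,1\}$. Under $P_0$, let $\zeta$ be a uniform sign independent of $x$. Let $P_S$ have density $1+2\zeta g_S$ with respect to $P_0$. Under $P_S$ the law of $x$ is still $\rho$, and the regression function is $f_S$.

Fix $k$ disjoint blocks in $\{3,\dots,d\}$, each of size $m=\lfloor(d-2)/k\rfloor$. Draw $S$ by choosing one index uniformly and independently from each block, and let $\bar P$ be the average of $P_S^{\otimes n}$. For an independent copy $S'$, the overlap $\abs{S\cap S'}$ is binomial with parameters $k$ and $1/m$. Therefore
\begin{equation*}
    1+\chi^2(\bar P,P_0^{\otimes n})
    =\E\Big(1+\frac{\abs{S\cap S'}}{k^2}\Big)^n
    \le\E\,e^{n\abs{S\cap S'}/k^2}
    \le\exp\Big(\frac km\,e^{n/k^2}\Big).
\end{equation*}
The hypotheses imply $n\ge6400\log d$, and hence $d^{1/4}\ge\sqrt n\ge80$. It follows that $e^{n/k^2}\le d^{1/4}$, $k\le3d^{1/4}$ and $m\ge d^{3/4}/4$. The right-hand side is thus at most $\exp(12d^{-1/4})\le2$. So the total variation distance between $\bar P$ and $P_0^{\otimes n}$ is at most $\frac12\sqrt{\chi^2}\le\frac12$.

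Let $U^0$ and $U^S$ be the paths of networks for the targets $f_0$ and $f_S$, viewed as elements of $H=L^2(0,T';L^2(\rho))$. Theorem~\ref{th:delay} says that $\norm{U^0-U^S}_H^2\ge\theta/32$. For an estimator $\hat U$ with values in $H$, let $\mathcal A$ be the event $\norm{\hat U-U^0}_H^2\ge\theta/128$. On its complement, the triangle inequality gives $\norm{\hat U-U^S}_H^2\ge\theta/128$ for every $S$. We have $P_0^{\otimes n}(\mathcal A)+\bar P(\mathcal A^c)\ge\frac12$. Hence, under $P_0$ or under some $P_S$, the squared error is at least $\theta/128$ with probability at least $\frac14$.

Finally, divide the labels by $10$. The resulting laws belong to $\mathcal P_d$. If $\mu_t$ is a flow for $f$, then $\mu_{t/10}/10$ is a flow for $f/10$. This rescaling is a bijection between estimators for the two problems. It turns the horizon $T'$ into $T$ and divides integrated squared errors by $10$. By \eqref{eq:theta}, $\theta/1280\ge10^{-4}\sqrt{T\tau_0}$.
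\end{proof}

The slow rate comes from the timing of the jumps. It disappears if we average the flow in time, and it does not occur for Tikhonov regularisation. Let $\mu^t$ minimise $J(\mu)+\frac t2\norm{f-K\mu}^2$, and let $\nu^t$ minimise the same functional with $(\rho_n,f_n)$ in place of $(\rho,f)$.

\begin{proposition}\label{prop:tikhonov}
On the event of Lemma~\ref{lem:empirical}, for all $0<t\le c/\tau$,
\begin{equation}
    \Big\|\frac1t\int_0^t(K\mu_s-K\nu_s)\,ds\Big\|^2\le C\tau,\qquad\norm{K\mu^t-K\nu^t}^2\le C\tau .
\end{equation}
Both integrated errors are thus $O(T\tau)$, which is the square of the rate in Theorem~\ref{th:minimax}.
\end{proposition}
\begin{proof}
The first bound is \eqref{eq:z} with $e=0$, $M=5$ and $\beta=6C_1\tau$. For the second, comparison with a representation of $f$ gives $J(\mu^t)\le1$ and $J(\nu^t)\le1+tN(1+J(\nu^t))$, so $J(\nu^t)\le2$. Define $\eta$ by \eqref{eq:eta} with $\nu^t$ in place of $\nu_t$. The optimality conditions read $tL_\rho(f-K\mu^t)\in\partial J(\mu^t)$ and $tL_\rho(f-K\nu^t)+t\eta\in\partial J(\nu^t)$. Monotonicity of $\partial J$ gives $\norm{K\mu^t-K\nu^t}^2\le\ip\eta{\nu^t-\mu^t}\le3\norm\eta_\infty\le18C_1\tau$.
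\end{proof}

\section{Parameter space discretisation}\label{sec:grid}
In this section we restrict the flow to finitely many neurons and find the rate at which its path approaches that of the full flow. Let $\omega\subset\Omega$ be a finite set such that every point of $\Omega$ is within $\ell^1$ distance $h$ of $\omega$. Let $\mu$ be a flow with data $(\rho,f)$, and let $\nu$ solve \eqref{eq:flow} with $\omega$ in place of $\Omega$.

\begin{theorem}[Discretisation]\label{th:grid}
For all $f\in L^2(\rho)$ and $T>0$,
\begin{equation}
    \Delta_T\le64\,T\sqrt{h\norm f^3E_T}+448\,hT^2\norm f^3 .
\end{equation}
Conversely, for every $h\in(0,\frac14]$ there is an example with $d=3$, $\norm f_\B\le3$ and $\Delta_8\ge\sqrt h/64$.
\end{theorem}
\begin{proof}
Let $\Pi:\Omega\to\omega$ be a Borel nearest point map. Extend the dual variable of the discrete flow so that it is constant on the Voronoi cells, that is, $q_t=\int_0^tL_\rho(f-K\nu_s)\circ\Pi\,ds$. Then \eqref{eq:perturbed} holds with $e=0$ and
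\begin{equation*}
    \eta_t(w)=\ip{f-K\nu_t}{\sigma_{\Pi w}-\sigma_w}.
\end{equation*}
We have $\abs{\sigma_{\Pi w}-\sigma_w}\le2h$ on $\X$. By Lemma~\ref{lem:basic}(i) we may therefore take $\beta=2h\norm f$ and $M=2T\norm f^2$. Theorem~\ref{th:compare} with $\Lambda=4hT^2\norm f^3$ gives the upper bound.

For the converse, use \eqref{eq:design} with $d=3$, $T=8$, $\gamma=0$ and $\theta=\sqrt h/2$, so that $8\vartheta^2=h/8$, and take $f=f_0$. Every point of $\Omega$ is within distance $h/2$ of $\Omega'=\{w\in\Omega:\abs{a_2}\ge h/4\}$. Let $\omega$ consist of the decoy $w_3$ and a finite $h/2$-net contained in $\Omega'$.

Set $\nu_t=0$ on $[0,1)$ and $\nu_t=(1+\vartheta^2)^{-1}\delta_{w_3}$ on $[1,t_1]$. The integrated residual is the function $\phi$ of \eqref{eq:single} with $t_0=1$. By \eqref{eq:single2}, $L_\rho\phi(w_3)=\min(t,1)$. By \eqref{eq:single2} and Lemma~\ref{lem:decoy}, the correlations of $\phi$ with $1$, $x_1$ and $x_3$ lie in $[0,1+h/8]$, and its correlation with $x_2$ lies in $[0,\frac12]$. For $w\in\Omega'$, the second alternative in \eqref{eq:alternative} therefore also gives
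\begin{equation*}
    \abs{L_\rho\phi(w)}\le(1-\abs{a_2})\Big(1+\frac h8\Big)+\frac{\abs{a_2}}2\le1 .
\end{equation*}
Thus $\nu$ is a discrete flow on $[0,t_1]$. Since $\ip{K\nu_t}{\xi_1}=0$, we obtain $\Delta_8\ge\theta/32=\sqrt h/64$ as in \eqref{eq:gap}.
\end{proof}

\section{Discussion}
We have compared perturbed inverse scale space flows with the unperturbed flow along the whole path. Under measurement noise, sampling bias and discretisation, the paths are close in an integrated sense. The constants do not depend on the dimension, and no assumption on the number or the separation of the jumps is needed. Under a Radon--Nikodym bias, the path distance is at most a fraction of order $\varepsilon$ of the accumulated loss, for every target and every horizon.

For sampled data in high dimension, the minimax error is of order $\sqrt{T\tau}$, where $\tau$ is of order $\sqrt{\log d/n}$. The averaged flow and the Tikhonov path have error $O(T\tau)$. The two rates meet at $T$ of order $1/\tau$, where the bound $1/T$ on the population loss reaches the statistical error. Well before that time, the moment at which a neuron appears can be sensitive to a component of the target that no test detects. This should be kept in mind when such times are interpreted as scales of the target.

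Some questions remain open. The minimax lower bound requires $d\ge n^2$, and we do not know the optimal rate in fixed dimension. For the Wasserstein bias and the discretisation we have shown that the exponents of $\varepsilon$ and $h$ are optimal in the worst case, but not that the dependence on $T$ is. The examples there vary with $\varepsilon$ and $h$, so a fixed smooth distribution may allow faster rates. Finally, our estimates concern the networks $K\mu_t$. Stability of the measures $\mu_t$, which need not be unique, would require further assumptions.

\end{document}
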